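# Discarding in PU Learning: A Halving Law

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn from positive and unlabeled (PU) data is to score the unlabeled examples, discard those that look most positive, and retrain with the rest as negatives. This step drives the CVIR objective and the (TED)$^n$ procedure of Garg et al. We determine what one round of it accomplishes for logistic regression, when the data are log-concave and a hyperplane separates the classes. Near the truth, the retrained classifier makes, to leading order, *half* as many false positives and *half* as many false negatives as the discard rule. The factor does not depend on the distribution, the dimension $d$ or the mixture proportion. It persists on one reused sample of size $n$ down to error $\tilde O(d/n)$, whereas convex unbiased risk minimization cannot beat $\sqrt{d/n}$. Separability alone is not enough: on an eight-point example, (TED)$^n$ stays arbitrarily close to chance forever. Knowing the factor lets us cancel it. Our final algorithm solves one linear program and $O(\log\log n)$ logistic regressions, needs no mixture proportion, and attains the minimax rate $d/n$ up to logarithms.

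## 1 Introduction

Why should a classifier improve when it is retrained on data that it selected itself? If it overlooks a positive example, that example returns with a negative label. If it mistakes a negative for a positive, the example that could have corrected it is removed. Both effects seem to favor the current mistakes.

Yet Garg et al. [1] obtain excellent PU classifiers in this way. Their Conditional Value Ignoring Risk (CVIR) procedure repeatedly discards the highest-scoring $\alpha$ fraction of the unlabeled data, where $\alpha$ is the fraction of positives. Their Transform-Estimate-Discard procedure, (TED)$^n$, starts from a positive-versus-unlabeled (PvU) classifier and re-estimates $\alpha$ in each round by Best Bin Estimation (BBE). They prove that the population objective never increases and that, for separable classes and 0-1 loss, its global minimizer is perfect. Neither fact tells us how the error changes in a round.

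In this paper, we ask what one round is worth. For linear models and log-concave data, we show that (i) near the truth, each round halves the error; (ii) discarding therefore reaches an accuracy that no convex unbiased risk can reach; and (iii) doubling each step gives a nearly minimax method with $O(\log\log n)$ rounds. We also show that the original procedures can fail completely on separable data. Our method starts instead from a linear program whose population value is $\alpha$ on every linearly separable problem.

The factor $1/2$ comes from a symmetry. The labeled positives end at the true boundary, and the retained unlabeled points end at the discard boundary. The class weights in CVIR give both groups the same density there. When the boundaries are close, reflection about the hyperplane midway between them nearly exchanges the two groups. Logistic regression then chooses that hyperplane.

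## 2 Related Work

Rates of order $d/n$ for separable PU learning are known for rules that optimize a 0-1 criterion [2, 3], without efficient algorithms. Du Plessis et al. [4] give convex unbiased risks, and Kiryo et al. [5] a non-negative correction. Rank pruning [6] and the method of Xu et al. [7] also select unlabeled examples by score. Shen and Sanghavi [8] prove linear convergence of iterative trimming for regression with corrupted responses. We know of no earlier convergence rate for CVIR.

Efficient algorithms with rate $\tilde O(d/n)$ are known in related noise models. They cover halfspaces through the mean of an isotropic log-concave distribution with bounded noise [9], and general halfspaces under a Gaussian with random label flips [10]. To our knowledge, Theorem 3 is the first such guarantee for PU data with an arbitrary log-concave distribution, an arbitrary offset and unknown $\alpha$. The idea that fast rates come from examples near the current boundary is that of margin-based localization [11]. Here no band is prescribed, and the logistic fit finds its width.

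Our linear program uses the argument behind Chow's theorem [12]. Its value is the zonoid depth [13] of the positive mean in the unlabeled distribution. Our counterexample uses high-leverage points in the manner of Long and Servedio [14]. Step doubling is an instance of Richardson extrapolation.

## 3 Problem Setup

Let $U$ be the unlabeled distribution on $\mathbb R^d$, with $d\ge2$. The positive class is an open halfspace $H$. The mixture proportion is $\alpha=U(H)$ and the positive distribution is $P=U(\cdot\mid H)$. We observe $n\ge3$ independent draws from each of $P$ and $U$, with empirical measures $\hat P$ and $\hat U$. The unobserved fraction of positives in the unlabeled sample is $\alpha_n=\hat U(H)$. We write $Qg$ or $Q[g]$ for $\int g\,dQ$, and $g_\pm=\max(\pm g,0)$.

For a set $D$ of points declared positive, define
$$\mathrm{FN}(D)=U(H\setminus D),\qquad \mathrm{FP}(D)=U(D\setminus H),\qquad \mathrm{err}(D)=\mathrm{FN}(D)+\mathrm{FP}(D).$$

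All scores are affine functions. Let $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$. PvU training minimizes $\hat P\ell(-f)+\hat U\ell(f)$. After discarding the unlabeled points in $D$, the CVIR objective [1, Algorithm 2] is
$$\hat L_D(f)=\hat U(D)\,\hat P[\ell(-f)]+\hat U[\ell(f)\mathbf 1_{D^c}].$$
We study full retraining in each round, where [1] trains for one epoch.

Unless stated otherwise, $U$ has a log-concave density with unknown mean and covariance, and $\alpha\in[\alpha_0,1-\alpha_0]$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\alpha_0$ and may change between occurrences. Set
$$\varepsilon=\frac{d\log^2 n}{n}.$$
Our upper bounds hold on one event $\mathcal E$ of probability at least $1-1/n$, defined in Lemma 2. Discard sets may therefore depend on the sample in any way. All proofs are in the appendices.

## 4 Mixture Proportion Estimation

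The guarantee for BBE assumes a score with a pure top bin. Under linear separability, a convex program identifies $\alpha$ directly and also supplies a score.

**Proposition 1.** *For every $U$ with a finite mean, log-concave or not,*
$$\alpha=\min\{Ug_+ : g\text{ affine},\ Pg=1\}.$$
*Every minimizer classifies almost all points off its zero set correctly. If $U$ is log-concave, then on $\mathcal E$ every solution $\hat g$ of the linear program*
$$\min\{\hat Ug_+ : g\text{ affine},\ \hat Pg=1\}\tag{1}$$
*satisfies $\mathrm{err}(\hat g>0)\le C\varepsilon^{1/4}$.*

This crude bound is enough to reach the region in which discarding works.

## 5 PU-Learning

We begin with a single round.

**Theorem 1 (Halving law).** *Fix $\kappa>0$, on which the constants may also depend. On $\mathcal E$, let $D$ be any open halfspace whose error $\tau=\mathrm{err}(D)$ satisfies*
$$C\varepsilon\le\tau\le c\qquad\text{and}\qquad \mathrm{FN}(D)\ge\kappa\tau .$$
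*Then $\hat L_D$ has a minimizer, and every minimizer $f$ satisfies*
$$\Big|\mathrm{FN}(f>0)-\tfrac12\mathrm{FN}(D)\Big|+\Big|\mathrm{FP}(f>0)-\tfrac12\mathrm{FP}(D)\Big|\le C\big(\tau^{3/2}+\sqrt{\tau\varepsilon}\big).$$

The condition on $\mathrm{FN}(D)$ makes the two training classes overlap. It holds automatically when about the right number of points is discarded, because the two kinds of error then balance.

To iterate, take a score $f_0$ and discard fractions $a_0,a_1,\dots$, which may be estimated from the data. Let $D_j=\{f_j>t\}$ for the least $t$ with $\hat U(f_j>t)\le a_j$. Let $f_{j+1}$ minimize $\hat L_{D_j}$. If there is no minimizer, take any score within $1/n$ of the infimum. Write $\tau_j=\mathrm{err}(D_j)$.

**Theorem 2.** *Suppose that $\tau_0\le c$, and that $|a_j-\alpha_n|\le\Delta$ for all $j$, where $\varepsilon\le\Delta\le c$. On $\mathcal E$, for every $j\ge0$,*
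$$\big|\tau_{j+1}-\tfrac12\tau_j\big|\le C\big(\tau_j^{3/2}+\sqrt{\tau_j\varepsilon}+\Delta\big),\qquad \mathrm{err}(f_{j+1}>0)\le(2/3)^{j+1}+C\Delta .$$

The bound holds at all later rounds, so no early stopping is needed. For Gaussian data, the usual warm start suffices.

**Corollary 1.** *Let $U$ be Gaussian, let $f_0$ be the PvU solution, and let $a_j=\alpha$. With probability at least $1-2/n$, for all $j\ge3\log n$,*
$$\mathrm{err}(f_j>0)\le C\left(\frac{d\log^2n}{n}+\sqrt{\frac{\log n}{n}}\right).$$

**Comparison with existing methods.** The unbiased logistic risk is $\hat U\ell(f)-\alpha\hat Pf$. Like every convex unbiased risk in [4], it sees the positives only through their mean when $f$ is affine. This limits its accuracy under any regularization that does not otherwise use the positives.

**Proposition 2.** *Let $U=N(0,I_d)$ with $d\le n$, and let $H=\{x:\langle\nu,x\rangle>0\}$ for a uniformly random unit vector $\nu$. Every classifier computed from the unlabeled sample and the mean of the positive sample has expected error at least $c\sqrt{d/n}$.*

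Thus CVIR has a strictly better rate when $\log n\ll d\ll n/\log^4n$. The proposition does not cover nonconvex risks, such as that of [5].

**Separability is not enough.** The next result holds with unlimited data, where BBE returns $\min_t U(f\ge t)/P(f\ge t)$.

**Proposition 3.** *For every sufficiently small $\eta>0$ there is a strictly linearly separable problem on eight points of $\mathbb R^2$, with $\alpha=1/2$, that has the following property. Started from the PvU solution, population CVIR and (TED)$^n$ have error at least $1/2-5\eta$ after every round, although BBE returns exactly $\alpha$ in every round.*

**Combining the linear program and the halving law.** We make three changes to the loop. We start from (1). We choose the cut on the training sample by Youden's index, which removes the term $\Delta$. Finally, since retraining moves the boundary halfway to the truth, we move it twice as far.

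> **Algorithm 1: Discarding with doubled steps**
>
> 1. Let $g$ solve (1).
> 2. Repeat $\lceil8\log\log_2n\rceil+1$ times:
>    - *Estimate.* Choose $t$ to maximize $\hat P(g>t)-\hat U(g>t)$. Replace $g$ by $g-t$ and record $D=\{g>0\}$.
>    - *Discard and retrain.* Let $f$ minimize $\hat L_D$. Leave the loop if there is no minimizer, or if $f$ or $g$ is constant.
>    - *Double.* Replace $g$ by $2f/\hat U|f|-g/\hat U|g|$.
> 3. Output the recorded set $\hat D$ with the largest $\hat P(\hat D)-\hat U(\hat D)$, and $\hat\alpha=\hat U(\hat D)$.

**Theorem 3.** *For every log-concave $U$ and every halfspace $H$ with $\alpha\in[\alpha_0,1-\alpha_0]$, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$\mathrm{err}(\hat D)+|\hat\alpha-\alpha_n|\le C\,\frac{d\log^2n}{n}.$$

The classification rate is optimal up to $\log^2n$. Even with full labels, error $\tau$ requires $\Omega(d/\tau)$ examples for halfspaces through the origin under the uniform distribution on the sphere [15]. Such examples can simulate both samples of the Gaussian PU problem.

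The estimate $\hat\alpha$ counts the positives hidden in the unlabeled sample to within $O(d\log^2n)$. When $d\log^2n=o(\sqrt n)$, it therefore has the same normal limit as the estimate we would use if all labels were revealed.

## 6 Conclusion and Future Work

For linear models on separable log-concave data, a round of discarding bisects the gap between the discard boundary and the true one. This yields a convergence rate for CVIR, a separation from convex unbiased risks, and a nearly minimax algorithm. We have not tracked the dependence on $\alpha_0$ or run experiments. Our convergence results use the class weights of CVIR, which (TED)$^n$ omits. Unweighted losses, single-epoch updates, nonlinear models and overlapping classes remain to be treated.

## A Preliminaries

We may assume $\varepsilon\le c$, since otherwise our upper bounds are trivial or vacuous. All procedures commute with affine changes of coordinates. We therefore write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$ and assume that $U$ has identity covariance, $H=\{u>0\}$ and $Uz=0$. Chebyshev's inequality gives $|Uu|\le C$. Hence the norm $\|g\|=(Ug^2)^{1/2}$ of an affine function is equivalent to the Euclidean norm of its coefficients.

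For an affine function $h$ of $z$, let $D_h=\{u>h(z)\}$. Let $\mu$ be the measure on $\mathbb R^{d-1}$ whose density at $z$ is the log-concave density of $U$ at $(0,z)$.

We use two standard facts. Marginals of log-concave densities are log-concave. An isotropic log-concave density in dimension at most three is bounded by $Ce^{-c|x|}$, with absolute constants [16]. In dimension one, this gives for every nonzero affine $g$
$$U(|g|>t\|g\|)\le Ce^{-ct},\qquad U(|g|\le t\|g\|)\le Ct.\tag{2}$$

**Lemma 1.** *Let $y$ be an orthogonal projection of $z$ onto one or two dimensions, and let $\rho$ be the density of $(u,y)$.*

*(a) $\rho(u,y)\le Ce^{-c(|u|+|y|)}$.*

*(b) $\rho\ge c$ on a ball of radius $c$ around some point $(0,y_0)$ with $|y_0|\le C$.*

*(c) If $|\psi(s,y)|\le C(1+|y|)^4(1+|s|)^{-3}$, then for every $\theta>0$,*
$$\theta^{-1}U[\psi(u/\theta,y)]=\iint\psi\,ds\,d\mu+O(\sqrt\theta).$$

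*(d) We have $\mu|h|\asymp\|h\|$, and*
$$\mathrm{FN}(D_h)=\mu h_++O(\|h\|^{3/2}),\qquad \mathrm{FP}(D_h)=\mu h_-+O(\|h\|^{3/2}).$$
*Every open halfspace $D$ with $\mathrm{err}(D)\le c$ equals some $D_h$ with $\|h\|\asymp\mathrm{err}(D)$.*

*Proof.* Part (a) follows from the two facts above.

(b) By (a), for a small constant $c_1$ the convex set $\{\rho\ge c_1\}$ has mass at least $1-\alpha_0/2$ and lies within distance $C$ of the origin. Its part on each side of $u=0$ has volume at least $c$, so it contains a ball of some radius $r\ge c$. The convex hull of these two balls contains a ball of radius $r$ centered on $u=0$.

(c) Let $0<|u|\le r/2$ and $\lambda=|u|/r$. For $t\in\{0,u,-u\}$, log-concavity gives
$$\rho\big(t,(1-\lambda)y+\lambda y_0\big)\ge\rho(0,y)^{1-\lambda}\rho(t/\lambda,y_0)^\lambda\ge e^{-C\lambda}\rho(0,y).$$
Write $p(t)=\int\rho(t,y)\,dy$. The three slices dominate a common function of mass at least $e^{-C|u|}p(0)$. Also $p(u)\le p(0)^2/p(-u)\le e^{C|u|}p(0)$. Hence $\int|\rho(u,y)-\rho(0,y)|\,dy\le C|u|$, and by (a) this holds for larger $|u|$ too. Cauchy–Schwarz and (a) now give
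$$\int(1+|y|)^4|\rho(u,y)-\rho(0,y)|\,dy\le C|u|^{1/2}.$$
Put $u=\theta s$ and integrate against $(1+|s|)^{-3}\,ds$.

(d) Choose a one-dimensional $y$ on which $h$ depends. Parts (a) and (b) give $\mu|h|\asymp\|h\|$. For the expansions, apply (c) with $\theta=\|h\|$ to $\mathbf 1\{0<s\le h/\theta\}$ and $\mathbf 1\{h/\theta<s\le0\}$.

Now let $D=\{bu>k(z)\}$. If $b\le0$, then $D$ misclassifies at least one of $(u,y)$ and $(-u,y)$ for each $u>0$, so $\mathrm{err}(D)\ge c$ by (b). If $b>0$, then $D=D_h$ with $h=k/b$, and
$$\mathrm{err}(D)\ge c\int_{|y-y_0|\le r/2}\min(|h|,r/2)\,dy\ge c\min(1,\|h\|).$$
The expansions give the matching upper bound. ∎

Call $w$ a *weight* if it is a mixture of indicators of intersections of at most two halfspaces. Examples are $w=1$ and, for a halfspace $B$,
$$\sigma(f)\mathbf 1_B=\int\sigma'(t)\,\mathbf 1_{\{f>t\}\cap B}\,dt.$$

**Lemma 2.** *Let $\varepsilon_0=d\log n/n$ and $K=C\log n$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which no hyperplane contains more than $d$ sample points and the following hold for $Q\in\{P,U\}$.*

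*(a) For every intersection $B$ of at most three halfspaces, $|\hat Q(B)-Q(B)|\le C(\sqrt{Q(B)\varepsilon_0}+\varepsilon_0)$. In particular, $Q(B)\le2\hat Q(B)+C\varepsilon_0$.*

*(b) For every affine $v$ with $\|v\|\le1$, $(\hat Q+Q)(|v|-K)_+\le C\varepsilon_0$.*

*(c) For every weight $w$, affine $v$ and $T>0$,*
$$\big|(\hat Q-Q)[w\min(v_+,T)]\big|\le C\sqrt{\varepsilon_0\,Q[w(1+|v|)^4]}+CT\varepsilon_0 .$$

*(d) For every weight $w$ and affine $v$, $|(\hat Q-Q)[wv_+]|\le C\sqrt\varepsilon\,\|v\|$.*

*Proof.* General position holds almost surely. Part (a) is the relative Vapnik–Chervonenkis inequality [17, Section 5] for a class of VC dimension $O(d)$.

(b) By (2) and $P\le U/\alpha_0$, we have $Q\exp(c(|v|-K)_+)\le1+1/n$. This bounds the population term and gives
$$\Pr\big(n\hat Q(|v|-K)_+>t\big)\le e^{1-ct}.$$
Take $t=Cd\log n$ and a union bound over an $n^{-3}$-net of the unit ball of affine functions. By Markov's inequality, all sample points have norm at most $Cn^{3/2}$ except with probability $1/(3n)$. Passing from the net to the ball then costs $O(1/n)$.

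(c) Write $\min(v_+,T)=\int_0^T\mathbf 1\{v>t\}\,dt$. By (a) and Jensen's inequality, the deviation at level $t$ is at most $C(\sqrt{\varepsilon_0Q[w\mathbf 1\{v>t\}]}+\varepsilon_0)$. Use $\mathbf 1\{v>t\}\le(1+|v|)^4/(1+t)^4$ and integrate.

(d) Rescale to $\|v\|=1$ and combine (2), (b), and (c) with $T=K$. ∎

The next lemma gives a sharper bound for weights concentrated near the boundary.

**Lemma 3.** *Let $\varepsilon\le\theta\le1$ and $s=u/\theta$. Let $\bar h,k,k'$ be affine functions of norm at most $C$ of a common projection $y$ as in Lemma 1. For $c\le R\le C$ and $|R'|\le1$, put*
$$f=Rs-k,\qquad v=R's-k',\qquad w_P=\sigma(-f)\mathbf 1\{s>0\},\qquad w_U=\sigma(f)\mathbf 1\{s\le\bar h\}.$$
*For $Q\in\{P,U\}$, the function $w_Qv$ satisfies the hypothesis of Lemma 1(c). Moreover $Q[w_Q|v|]\le C\theta$, and on $\mathcal E$,*
$$|(\hat Q-Q)[w_Qv_\pm]|\le C\sqrt{\theta\varepsilon}.$$

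*Proof.* Let $Y=1+|y|$. We always have $w_Q\le1$ and $|v|\le|s|+CY$. When $|s|$ exceeds a large constant times $Y$, we also have $w_Q\le e^{-c|s|}$. Treating the two ranges of $s$ separately gives
$$w_Q|v|\le CY,\qquad w_Q(1+|v|)^p\le CY^{p+3}(1+|s|)^{-3}\quad(p=1,4).$$
This proves the first claim. With Lemma 1(a), it also gives $Q[w_Q(1+|v|)^4]\le C\theta$.

Apply Lemma 2(c) with $T$ a large constant times $K$. The truncated part deviates by at most $C(\sqrt{\theta\varepsilon}+\varepsilon)$. It remains to bound $w_Q(|v|-T)_+$.

If $|y|\le4K$ and $|v|>T$, then $|s|\ge T-CK$, so $w_Q|v|\le1/n$. If $|y|>4K$, then $w_Q|v|\le CY\le C\sum_i(|y_i|-K)_+$. By Lemma 2(b), the remainder has mean $O(\varepsilon_0)$ under both $Q$ and $\hat Q$. ∎

## B Proofs from Section 4

**Proof of Proposition 1.** Since $\alpha Pg=U[g\mathbf 1_H]$,
$$Ug_+-\alpha Pg=U\big[|g|\,\mathbf 1_{\{g>0\}\triangle H}\big].\tag{3}$$
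The right side is nonnegative, and it vanishes for an affine function that defines $H$. This proves the population claims.

For the sample claim, Lemma 1(b) gives $Pu\ge c$. The function $u/\hat Pu$ is feasible in (1), so Lemma 2(d) gives $\hat U\hat g_+\le\alpha+C\sqrt\varepsilon$. Also $1=\hat P\hat g\le C\|\hat g\|$. Another use of Lemma 2(d) shows that (3), evaluated at $\hat g$, is at most $C\sqrt\varepsilon\|\hat g\|$.

Let $\tau=\mathrm{err}(\hat g>0)$. By (2), the same quantity is at least $t\|\hat g\|(\tau-Ct)$ for every $t>0$. Taking $t=\tau/(2C)$ gives $\tau^2\le C\sqrt\varepsilon$. ∎

## C Proofs from Section 5

**Proof of Theorem 1.** By Lemma 1(d), $D=D_h$ with $\theta:=\|h\|\asymp\tau$. We show that minimizers exist and that each is a positive multiple of $u-h'(z)$, where
$$\|h'-h/2\|\le C\big(\theta^{3/2}+\sqrt{\theta\varepsilon}\big).\tag{4}$$
The theorem then follows from Lemma 1(d).

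Put $\bar h=h/\theta$ and $s=u/\theta$. Write scores as $f=Rs-k(z)$, and give $\xi=(R,k)$ the norm $(R^2+\|k\|^2)^{1/2}$.

*Part 1: the limiting problem.* Let $\Psi(t)=\int_{-\infty}^t\ell$. For $R>0$ define
$$\Lambda(R,k)=\iint\big[\ell(-f)\mathbf 1\{s>0\}+\ell(f)\mathbf 1\{s\le\bar h\}\big]\,ds\,d\mu=\frac1R\,\mu\big[\Psi(k)+\Psi(R\bar h-k)\big].$$
Since $\Psi$ is convex, $k=R\bar h/2$ minimizes the last integrand at every $z$. This choice is affine, so it is optimal whatever $\mu$ is. Its value is
$$\lambda(R)=\frac2R\,\mu\big[\Psi(R\bar h/2)\big].$$

By Lemma 1(a) and (b), $\lambda(1)\le C$, and $\lambda(R)\ge c/R$ for $R\le1$. The assumption $\mathrm{FN}(D)\ge\kappa\tau$ and Lemma 1(d) give $\mu\bar h_+\ge c$. Since $\Psi(t)\ge t_+^2/2$, we also get $\lambda(R)\ge cR$. Hence $\Lambda$ has a minimizer $\xi_*=(R_*,R_*\bar h/2)$ with $R_*\asymp1$.

*Part 2: curvature.* Let $\omega=(R',k')$ be a unit vector and $v=R's-k'$. Consider $\xi=\xi_*+r\omega$ for $0\le r\le r_0:=\min(1,R_*/2)$. The functions $\bar h,k,k'$ depend on a common projection $y$ of dimension at most two. We have
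$$\partial_\omega^2\Lambda(\xi)\ge\int\!\!\int_0^1\sigma'(f)\,v^2\,ds\,d\mu\ge c.$$
For the last inequality, restrict $y$ to the ball from Lemma 1(b). There $|f|\le C$, the density is at least $c$, and $v$ is an affine function of $(s,y)$ with a unit coefficient vector. Since $\partial_\omega\Lambda(\xi_*)=0$, it follows that $\partial_\omega\Lambda(\xi)\ge cr$.

*Part 3: the sample.* In the notation of Lemma 3,
$$\partial_\omega\hat L_D(\xi)=-\hat U(D)\,\hat P[w_Pv]+\hat U[w_Uv].$$
Lemma 2(a) gives $|\hat U(D)-\alpha|\le C\sqrt\theta$, and we have $\alpha P[w_Pv]=U[w_Pv]$. Lemma 3 and Lemma 1(c) therefore give, uniformly in $\omega$ and $r$,
$$\theta^{-1}\partial_\omega\hat L_D(\xi)=\partial_\omega\Lambda(\xi)+O\big(\sqrt\theta+\sqrt{\varepsilon/\theta}\big).$$

Take $r$ to be a large constant times $\sqrt\theta+\sqrt{\varepsilon/\theta}$. The assumed range of $\tau$ ensures $r\le r_0$. The convex function $\hat L_D$ then has a positive outward derivative everywhere on the sphere of radius $r$ around $\xi_*$. So it has a minimizer, and all its minimizers lie inside that sphere. For such a point, $f=(R/\theta)(u-h')$ with $h'=\theta k/R$, and $\|h'-h/2\|\le C\theta r$. This is (4). ∎

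**Proof of Theorem 2.** For every halfspace $S$, Lemma 2(a) gives
$$\hat U(S)-\alpha_n=\mathrm{FP}(S)-\mathrm{FN}(S)+O\big(\sqrt{\mathrm{err}(S)\,\varepsilon}+\varepsilon\big).\tag{5}$$
By general position, the discard set $D$ of a nonconstant score satisfies $|\hat U(D)-\alpha_n|\le\Delta+d/n\le2\Delta$. Let $S$ be another superlevel set of the same score. Then $D\triangle S$ is a slab of empirical mass $|\hat U(D)-\hat U(S)|$. Hence
$$U(D\triangle S)\le C\big(|\mathrm{FP}(S)-\mathrm{FN}(S)|+\sqrt{\mathrm{err}(S)\,\varepsilon}+\Delta\big).\tag{6}$$

Assume $\tau_j\le c$. Put $S=\{f_{j+1}>0\}$ and $b=\tau_j^{3/2}+\sqrt{\tau_j\varepsilon}+\Delta$. Let $C_1$ be a large constant.

*Case 1: $\tau_j\ge C_1\Delta$.* By (5),
$$|\mathrm{FP}(D_j)-\mathrm{FN}(D_j)|\le C(\Delta+\sqrt{\tau_j\varepsilon})\le\tau_j/3.$$
Theorem 1 applies with $\kappa=1/3$. It gives $\mathrm{err}(S)=\tau_j/2+O(b)$ and $|\mathrm{FP}(S)-\mathrm{FN}(S)|=O(b)$. By (6), $\tau_{j+1}=\tau_j/2+O(b)$.

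*Case 2: $\tau_j<C_1\Delta$.* Write $D_j=D_h$, and set $\theta=\|h\|+\varepsilon$ and $\bar h=h/\theta$. Consider the score $f=u/\theta$. The inequality $\ell(t)\le2\sigma(t)(1+t_+)$ and Lemma 3, used with $v=1$ and $v=\bar h$, give
$$\hat L_{D_j}(f)\le2\hat Pw_P+2\hat U[w_U(1+\bar h_+)]\le C\theta .$$
Thus $\hat L_{D_j}(f_{j+1})\le C\Delta$. Since $\ell\ge\log2$ on $[0,\infty)$ and $\hat U(D_j)\ge\alpha_0/2$, both $\hat P(S^c)$ and $\hat U(S\setminus D_j)$ are $O(\Delta)$. Lemma 2(a) gives $\mathrm{FN}(S)=O(\Delta)$ and $\mathrm{FP}(S)\le U(S\setminus D_j)+\tau_j=O(\Delta)$. By (6), $\tau_{j+1}=O(\Delta)$.

In both cases, $\mathrm{err}(S)$ and $\tau_{j+1}$ equal $\tau_j/2+O(b)$. For small $c$, both are at most $\frac23\tau_j+C\Delta$. When $\Delta$ is small enough, this keeps $\tau_{j+1}\le c$, and induction finishes the proof. ∎

**Proof of Corollary 1.** Let $L(f)=P\ell(-f)+U\ell(f)$. Under both $P$ and $U$, the vector $z$ is centered and independent of $u$. By Jensen's inequality, it suffices to minimize $L$ over scores $b_0+b_1u$.

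On these scores $L$ is strictly convex, and it is coercive because $L(f)\ge\alpha P|f|$. Its minimizer $f_*$ depends only on $\alpha$, and does so continuously. At the best constant score, $f=0$, the derivative in $b_1$ is $(Uu-Pu)/2<0$. So $f_*$ has $b_1>0$, and compactness of $[\alpha_0,1-\alpha_0]$ gives $b_1\ge c$ and $\|f_*\|\le C$.

Within distance one of $f_*$, second derivatives of $L$ along unit rays from $f_*$ are at least $c$, by Lemma 1(b). Empirical first derivatives differ from those of $L$ by $O(\sqrt\varepsilon)$, by Lemma 2(d). As in Part 3 above, $\|f_0-f_*\|\le C\sqrt\varepsilon$. So some superlevel set of $f_0$ has error $O(\sqrt\varepsilon)$.

By Hoeffding's inequality we may take $\Delta=\varepsilon+\sqrt{\log n/n}$, except with probability $1/n$. Then (6) gives $\tau_0\le C\sqrt\varepsilon$, and Theorem 2 applies. ∎

**Proof of Proposition 2.** Let $m$ be the mean of the positive sample, and let $\beta<\pi/2$ be its angle with $\nu$. The unlabeled sample is independent of $(\nu,m)$. Given $m$, the law of $\nu$ is invariant under the orthogonal map that fixes $m$ and negates $m^\perp$. This map moves $\nu$ through the angle $2\beta$, so the two halfspaces differ on mass $2\beta/\pi$. By the triangle inequality, the expected error is at least $\mathbb E\beta/\pi$.

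Let $m_\perp$ be the component of $m$ orthogonal to $\nu$, so that $\tan\beta=|m_\perp|/\langle m,\nu\rangle$. Here $n|m_\perp|^2\sim\chi^2_{d-1}$. The denominator is independent of it, is positive, and has mean below one. Hence $\beta\ge c\sqrt{d/n}$ with probability at least $c$. ∎

**Proof of Theorem 3.** We work on $\mathcal E$.

*Part 1: selection.* For a halfspace $S$, define
$$\hat W(S)=\hat P(S^c)-\hat U(H\setminus S)+\hat U(S\setminus H)=1-\alpha_n-\big(\hat P(S)-\hat U(S)\big).$$
Its population version is $W(S)=(1/\alpha-1)\mathrm{FN}(S)+\mathrm{FP}(S)\asymp\mathrm{err}(S)$. By Lemma 2(a),
$$|\hat W(S)-W(S)|\le C\big(\sqrt{W(S)\varepsilon}+\varepsilon\big).\tag{7}$$
So maximizing $\hat P-\hat U$ over any family of halfspaces gives error at most $C(\mathrm{err}(S)+\varepsilon)$ for every member $S$. By Proposition 1, the first recorded set has error at most $C\varepsilon^{1/4}$. It suffices to show that some recorded set has error $O(\varepsilon)$. The output then does too, and (5) bounds $|\hat\alpha-\alpha_n|$.

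*Part 2: the cut leaves an overlap.* Let $D=D_h$ be a recorded set with error $\tau\in[C\varepsilon,c]$. Put $\theta=\|h\|$, $\bar h=h/\theta$ and
$$\phi(t)=\mu\big[\alpha^{-1}(\bar h+t)_+-(\bar h+t)\big]\asymp\|\bar h+t\|.$$
The sets $D_{h+\theta t}$ competed with $D$ in the Estimate step. By (7) and Lemma 1(d),
$$\phi(0)\le\phi(t)+\zeta\quad\text{for }|t|\le1,\qquad\text{where }\zeta=O\big(\sqrt\theta+\sqrt{\varepsilon/\theta}\big).$$
We can make $\zeta$ smaller than any given constant by adjusting the range of $\tau$.

Taking $t=-U\bar h$ shows that the linear part of $\bar h$ has norm at least $c$. By Lemma 1(a), $\mu(|\bar h|\le t)\le Ct$. Let $M\asymp1$ be the total mass of $\mu$. For $0<t\le1$,
$$-\zeta\le\phi(t)-\phi(0)\le t\big(\alpha^{-1}\mu(\bar h>-t)-M\big)\le Ct^2+\alpha^{-1}\mu\bar h_+-tM.$$
A small constant $t$ gives $\mu\bar h_+\ge c$. By Lemma 1(d), $\mathrm{FN}(D)\ge\kappa\tau$, with $\kappa$ depending only on $\alpha_0$.

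*Part 3: doubling.* Theorem 1 now applies, so the loop does not stop at this round. The scores $g$ and $f$ are positive multiples of $u-h$ and $u-h'$, with $h'$ as in (4). By Lemma 2(d), $\hat U|u|\asymp1$, and both $\hat U|u-h|$ and $\hat U|u-h'|$ equal $(1+O(\theta))\hat U|u|$. The doubled score is therefore a positive multiple of
$$(1+O(\theta))\,u-(2h'-h)+q(z),\qquad\text{with }\|q\|=O(\theta^2).$$
By (4), Lemma 1(d) and Part 1, the next recorded set has error
$$\tau'\le C\big(\tau^{3/2}+\sqrt{\tau\varepsilon}\big).$$

*Part 4: counting rounds.* Put $X=\tau/\varepsilon$ and $X'=\tau'/\varepsilon$, and note that $X\le1/\varepsilon\le n$. While $\tau\le C\varepsilon^{1/4}$, we have $\sqrt\tau\le CX^{-1/8}$. Hence $X'\le C_2X^{7/8}$ for a constant $C_2\ge1$.

As long as $X$ exceeds a large constant, it therefore decreases, which preserves $\tau\le C\varepsilon^{1/4}$. In each such round $\log(X/C_2^8)$ shrinks by a factor of at least $8/7$. After $\lceil8\log\log_2n\rceil$ such rounds we would have $X\le2C_2^8$. So some recorded set has $X\le C$. ∎

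## D Toy Setup

**Proof of Proposition 3.** Let $H=\{x_2>0\}$. We choose $\eta$ small and then $\delta>0$ small. Put mass $\eta$ on each of two positive points, $A=(0,1)$ and $B=(-1,\delta)$. The other six points have the following masses.

| | $x_1=-1$ | $x_1=0$ | $x_1=1$ |
|---|---|---|---|
| $x_2=\delta^2$ (positive) | $1/8-3\eta$ | $1/8$ | $1/4+\eta$ |
| $x_2=-\delta^2$ (negative) | $1/8+2\eta$ | $1/8$ | $1/4-2\eta$ |

Then $\alpha=1/2$, and $D=\{A\}\cup\{x_1=1\}$ has mass $1/2$. Whenever $A$ alone has the top score, it forms a pure bin and BBE returns $1/2$. The (TED)$^n$ objective is then twice the CVIR objective, so the two procedures agree. We show that both the PvU score and the score retrained after discarding $D$ rank $A$ first and have $D$ as their top half.

We use a standard fact. If convex functions converge pointwise on an open convex set to a function with a unique minimizer there, then their minimizers converge to it.

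*The warm start.* Write $f=b_0+b_1x_1+b_2x_2$ and let $\delta\to0$. In the limit only $A$ involves $b_2$, so $f(A)=\log2$. What remains is a logistic regression on $x_1=-1,0,1$, with positive-to-unlabeled odds
$$1-16\eta,\qquad1,\qquad\frac{1+4\eta}{1-2\eta}.$$
These increase, so $b_1>0$. The fitted values tend to zero with $\eta$. Thus $A$ comes first, followed by the two points with $x_1=1$.

*Retraining.* Now write $f=b_0+b_1x_1+b_2x_2/\delta$, and let $\delta\to0$ on the open set $b_2>0$. The loss at $A$ vanishes. The only other term that involves $b_2$ in the limit comes from $B$. That point carries both labels with equal weight, so its optimal score is $0$.

At $\eta=0$, the remaining regression has positive weights $(1/8,1/8,1/4)$ and negative weights $(1/4,1/4,0)$. Its loss is strictly convex and coercive. At the minimizer, the weighted residuals are orthogonal to $1$ and $x_1$, so they equal $(r,-2r,r)$ for some $r$. The fitted probabilities are
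$$\tfrac13-\tfrac{8r}3,\qquad\tfrac13+\tfrac{16r}3,\qquad1-4r .$$
They lie in $(0,1)$, which forces $0<r<1/8$. Hence $b_0-b_1<0<b_0+b_1$. Also $b_0\ne0$: otherwise $r=1/32$, and the log-odds $(-\log3,\,0,\,\log7)$ would not be affine in $x_1$. These strict relations persist for small $\eta$.

The condition $f(B)=0$ gives $b_2=b_1-b_0>0$, so the limiting minimizer lies in the open set. For small $\delta$, the retrained score thus ranks $A$ first and the two points with $x_1=1$ next. The discard set is again $D$, and all later rounds repeat this one.

The two points in each column of the table receive the same predicted label. The error is therefore at least
$$(1/8-3\eta)+1/8+(1/4-2\eta)=1/2-5\eta.\qquad∎$$
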